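# A RANK THEOREM FOR GENERALIZED INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Let $g$ be a continuously differentiable map between Banach spaces, and let $K$ be a closed convex cone. We prove that, near a solution of $g(x)\leqslant_K0$, the locally solvable systems $g(x)\leqslant_K y$ satisfy a uniform linear error bound if and only if their linearizations do. The best constants agree. No surjectivity, polyhedrality or complementation is assumed, and the theorem also holds relative to a face of $K$. In finite dimensions it shows that two constant rank conditions of nonlinear programming are necessary as well as sufficient for such bounds, and that the minimal face constant rank condition implies an error bound for amenable cones. For Hilbert space residuals and Lipschitz derivatives, the theorem relative to $K$ itself gives local linear convergence of the Gauss-Newton method to a point of least violation, for all small right-hand sides, solvable or not.

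*Key words.* Generalized inequalities, Gauss-Newton, error bounds, constant rank.

**1. Introduction.** Let $X$ and $Y$ be real Banach spaces, let $K\subset Y$ be a closed convex cone, and let $g:X\to Y$ be continuously Fréchet differentiable. We study the system

$$g(x)\leqslant_K y,\qquad\text{that is,}\qquad y-g(x)\in K, \tag{1}$$

for $y$ near $0$ and $x$ near a point $\bar x$ with $g(\bar x)\leqslant_K0$. Its solution set is $S(y)$, its residual is $\rho_y(x):=\operatorname{dist}(y-g(x),K)$, and its linearization at $x$ is

$$g(x)+g'(x)d\leqslant_K y. \tag{2}$$

Burke and Han [9] proposed to minimize the residual of (2), so that a step can be taken even when (2) has no solution. Their regularity hypothesis, called $K$-regularity, asks only that these steps exist and be bounded. To obtain convergence of the iterates and a rate, however, they return to Robinson's condition. That condition makes (2) solvable, and so excludes the situation for which the method was designed. This leaves a basic question. Without surjectivity, what do bounds for the linearized problems say about the nonlinear one?

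We show that they determine its uniform error bound exactly. An estimate $\operatorname{dist}(x,S(y))\leqslant\kappa\rho_y(x)$ holds for all nearby, locally solvable systems if and only if the corresponding estimate holds for all nearby solvable linearizations. The best constants are equal. This contains Robinson's error bound [25] and the metric content of the classical rank theorem, and it identifies the nonlinear maps for which Hoffman's lemma [14] remains locally true. The usual perturbation argument is not available, since the linearization error need not lie in the range of the linearized system.

For equations and inequalities in $\mathbf R^n$, error bounds have been derived from constant rank conditions by Minchenko and Stakhovski [21], Andreani, Haeser, Schuverdt and Silva [4, 5], and Kruger, Minchenko and Outrata [15]. From these works we take the idea of penalizing a projection problem and then replacing its multipliers. Mehlitz and Minchenko [20] obtain parametric bounds when the solution map is also inner semicontinuous. Luo and Tseng [19] study the uniformity of Hoffman constants for linear systems.

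The closest general results are those of Zheng and Ng [26], Gfrerer and Mordukhovich [13], and Mordukhovich and Wang [22]. The first two connect error bounds with bounded multipliers, and the third treats maps that are regular onto their images. Their criteria require information about the nonlinear solution sets or the nonlinear image. Ours involves only $g'$ and the cone.

For nonpolyhedral cones, sequential constant rank conditions that yield error bounds appear in [1]. Conditions based on faces were introduced in [2, 3], and Chieu, Trang and Yen [10] examine the one from [3] for affine second-order cone constraints. We prove that the facial conditions imply an error bound for nonlinear semidefinite and second-order cone constraints. We also identify the property of the cone on which this depends.

The algorithm and our conditions are stated in §2, and their equivalence is proved in §3. In §4 we treat the Gauss-Newton directions and the set of solvable right-hand sides. Finite-dimensional criteria occupy §5, and §6 contains the convergence theorem. All of the theorems are local.

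We use the following notation.

—$B(a,r)$ is the closed ball with center $a$ and radius $r$.

—$A^*$ and $\operatorname{Ran}A$ are the adjoint and the range of a bounded linear map $A$.

—$N_C(k):=\{\lambda\in Y^*:\langle\lambda,k'-k\rangle\leqslant0\text{ for all }k'\in C\}$ is the normal cone to a convex set $C$ at $k$.

—$K^*$ is the dual cone of $K$, and $\operatorname{ri}C$ is the relative interior of $C$.

—$\bar k:=-g(\bar x)$ is the slack at $\bar x$.

**2. The algorithm and the conditions.** Set

$$\rho_y^*(x):=\inf\{\operatorname{dist}(y-g(x)-g'(x)d,K):d\in X\},$$

and let $D_y(x)$ be the set of directions attaining the infimum. For fixed $c,\gamma\in(0,1)$, the method of [9] passes from $x_i$ to $x_{i+1}$ as follows.

Step (1). Stop if $\Delta_i:=\rho_y^*(x_i)-\rho_y(x_i)$ vanishes.

Step (2). Take $d_i\in D_y(x_i)$ with $\|d_i\|\leqslant2\operatorname{dist}(0,D_y(x_i))$.

Step (3). Put $x_{i+1}:=x_i+td_i$, where $t$ is the first of $1,\gamma,\gamma^2,\ldots$ such that $\rho_y(x_i+td_i)\leqslant\rho_y(x_i)+ct\Delta_i$.

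In Step (2) we have replaced the additive tolerance of [9] by a relative one. Directions of least norm satisfy both rules. The map $g-y$ is $K$-regular at $\bar x$ if $\operatorname{dist}(0,D_y(x))$ is bounded near $\bar x$. This does not give an error bound, even when it holds for every $y$.

EXAMPLE. Let $K=\mathbf R^3_+$ and $g(x)=(x_1,\,-x_1-x_2^3,\,x_2)$. Whenever $g'(x)d\leqslant_K b$ is solvable, it is solved by $d=(b_1,b_3)$. Taking for $b$ a point of $\operatorname{Ran}g'(x)+K$ nearest to $y-g(x)$, we see that every $g-y$ is $K$-regular everywhere. Yet $S(0)=\{0\}$ and $\rho_0(0,-t)=O(t^3)$ as $t\downarrow0$.

The appropriate requirement is that the step be bounded by a multiple of the residual. We formulate it relative to a closed convex set $F$ with $\bar k\in F\subset K$. The principal choices are $F=K$ and a face of $K$. Put

$$S_F(y):=\{x:y-g(x)\in F\},\qquad W_\delta:=B(\bar x,\delta)\times\big(F\cap B(\bar k,\delta)\big).$$

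Let $A:X\to Y$ be bounded and linear, and let $k\in F$. We say that $(A,k)$ *has $\kappa$-bounded multipliers* if for every $\lambda\in N_F(k)$ there is a $\mu\in N_K(k)$ with

$$A^*\mu=A^*\lambda,\qquad\|\mu\|\leqslant\kappa\|A^*\lambda\|.$$

(2.1) DEFINITION. For $\kappa,\delta>0$ we consider three conditions, each required for all $(u,k)\in W_\delta$.

(N) With $y=g(u)+k$,
$$\operatorname{dist}(x,S_F(y))\leqslant\kappa\rho_y(x)\quad\text{for all }x\in B(\bar x,\delta).$$

(L) For all $d\in B(0,\delta)$,
$$\operatorname{dist}\big(d,\{e:k-g'(u)e\in F\}\big)\leqslant\kappa\operatorname{dist}(k-g'(u)d,K).$$

(M) The pair $(g'(u),k)$ has $\kappa$-bounded multipliers.

Let $\kappa_N,\kappa_L,\kappa_M\in[0,\infty]$ be the infima of those $\kappa$ for which the respective condition holds with some $\delta$.

Thus (L) is the bound (N) for the linearization at $u$. For every choice of $F$, condition (N) includes the ordinary error bound $\operatorname{dist}(x,S(0))\leqslant\kappa\rho_0(x)$.

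**3. The rank theorem.** Our first lemma adapts the familiar passage from an error bound to a multiplier rule (cf. [13, 26]).

(3.1) LEMMA. *Let $h:X\to Y$ be Fréchet differentiable at $u$, let $k\in F$, and put $y:=h(u)+k$. If*

$$\operatorname{dist}\big(x,\{x':y-h(x')\in F\}\big)\leqslant\kappa\operatorname{dist}(y-h(x),K)$$

*for all $x$ near $u$, then $(h'(u),k)$ has $\kappa$-bounded multipliers.*

PROOF. Write $A=h'(u)$, and fix $\lambda\in N_F(k)$ and $d\in X$. The subdifferential of $\operatorname{dist}(\cdot,K)$ at $k$ is the intersection of $N_K(k)$ with the unit ball. Hence

$$\operatorname{dist}(y-h(u-td),K)=t\varphi(d)+o(t),$$

where $\varphi(d):=\max\{\langle\mu,Ad\rangle:\mu\in N_K(k),\ \|\mu\|\leqslant1\}$. The hypothesis gives points $x_t$ with

$$k_t:=y-h(x_t)\in F,\qquad\|x_t-u+td\|\leqslant\kappa t\varphi(d)+o(t).$$

In particular $x_t-u=O(t)$, so that $k_t-k=-A(x_t-u)+o(t)$. Since $\langle\lambda,k_t-k\rangle\leqslant0$, division by $t$ and passage to the limit give

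$$\langle A^*\lambda,d\rangle\leqslant\kappa\|A^*\lambda\|\,\varphi(d).$$

The right side is the support function of the convex, weak* compact set $\{A^*\mu:\mu\in N_K(k),\ \|\mu\|\leqslant\kappa\|A^*\lambda\|\}$. By separation, this set contains $A^*\lambda$. ∎

The converse is the main step. We start from an almost exact solution, which may be far from the given point compared with that point's residual. We then pull it toward the given point while keeping its own residual negligible.

(3.2) LEMMA. *Let $h:X\to Y$ be continuously Fréchet differentiable, and let $a\in X$ and $y\in Y$. Let $r,\sigma,\kappa>0$ and $\epsilon\geqslant0$, with $\kappa\epsilon<1$. Suppose that*

(a) *$\|h'(x)-h'(x')\|\leqslant\epsilon$ for all $x,x'\in B(a,10r)$,*

(b) *$(h'(x),k)$ has $\kappa$-bounded multipliers whenever $x\in B(a,10r)$, $k\in F$ and $\|h(x)+k-y\|\leqslant\sigma$, and*

(c) *$\inf\{\operatorname{dist}(y-h(x),F):x\in B(a,r)\}=0$.*

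*Then, for all $x\in B(a,r)$,*

$$\operatorname{dist}\big(x,\{x':y-h(x')\in F\}\big)\leqslant\frac{\kappa}{1-\kappa\epsilon}\operatorname{dist}(y-h(x),K).$$

PROOF. Put $\kappa':=\kappa/(1-\kappa\epsilon)$ and $R(x,k):=h(x)+k-y$. We claim that for any $x_1\in B(a,4r)$, $k_1\in K$ and $\eta>0$ there is a pair $(x_2,k_2)\in X\times F$ with

$$\|R(x_2,k_2)\|\leqslant\eta,\qquad
\|x_2-x_1\|\leqslant\min\big\{\kappa'\|R(x_1,k_1)\|+\eta,\ \|x_1-a\|+\tfrac32r\big\}. \tag{3}$$

Let $T$ be large and $\theta>0$ small. On the complete metric space $B(a,10r)\times F$ consider

$$f(x,k):=\|x-x_1\|+T\|R(x,k)\|.$$

By (c), $f$ takes a value not exceeding $\|x_1-a\|+\frac32r$. Ekeland's principle [12] therefore gives a pair $(x_2,k_2)$ which satisfies

$$f(x_2,k_2)\leqslant\|x_1-a\|+\tfrac32r<6r$$

and minimizes $f(x,k)+\theta(\|x-x_2\|+\|k-k_2\|)$. The second bound on $\|x_2-x_1\|$ in (3) follows, and $x_2$ is interior to $B(a,10r)$. Moreover $\|R(x_2,k_2)\|\leqslant6r/T\leqslant\min\{\eta,\sigma\}$ for large $T$.

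Write $A=h'(x_2)$. The convex function

$$(d,e)\mapsto\|x_2+d-x_1\|+T\|R(x_2,k_2)+Ad+e\|+\theta(\|d\|+\|e\|)$$

has nonnegative derivatives at $(0,0)$ in all directions belonging to $X\times(F-k_2)$. It is therefore minimized over that set at $(0,0)$. As each of its terms is continuous, the subdifferential sum rule provides $\xi\in X^*$, $\omega\in Y^*$ and $\lambda\in N_F(k_2)$ such that

$$\|\xi\|\leqslant1,\quad\langle\xi,x_2-x_1\rangle=\|x_2-x_1\|,\quad\|\xi+A^*\omega\|\leqslant\theta,\quad\|\omega+\lambda\|\leqslant\theta.$$

Thus $\|\xi-A^*\lambda\|\leqslant\theta':=\theta(1+\|h'(a)\|+\epsilon)$. By (b) there is a $\mu\in N_K(k_2)$ with $A^*\mu=A^*\lambda$ and $\|\mu\|\leqslant\kappa(1+\theta')$. This bound does not depend on $T$.

Let $s:=\|x_2-x_1\|$. By (a), the vector $A(x_2-x_1)$ lies within $\epsilon s$ of

$$h(x_2)-h(x_1)=R(x_2,k_2)-R(x_1,k_1)+(k_1-k_2).$$

Since $\langle\mu,k_1-k_2\rangle\leqslant0$, we obtain

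$$\begin{aligned}
s&\leqslant\langle\mu,A(x_2-x_1)\rangle+\theta's\\
&\leqslant\kappa(1+\theta')\big(\|R(x_1,k_1)\|+6r/T+\epsilon s\big)+\theta's.
\end{aligned}$$

For $T$ large and $\theta$ small this proves (3).

Now let $x_1=x\in B(a,r)$, and choose $k_1\in K$ with $\|R(x_1,k_1)\|\leqslant\operatorname{dist}(y-h(x),K)+\eta$. Apply (3) repeatedly, with tolerances $\eta,\eta/2,\eta/4,\ldots$. The first step ends in $B(a,\frac72r)$, and the later steps have total length at most $(2\kappa'+1)\eta$. For small $\eta$ all of the points therefore remain in $B(a,4r)$, and they converge to some $x'$. The slacks converge to $y-h(x')$, which consequently belongs to $F$. Finally,

$$\|x'-x\|\leqslant\kappa'\operatorname{dist}(y-h(x),K)+(3\kappa'+2)\eta.$$

Letting $\eta\downarrow0$ completes the proof. ∎

(3.3) THEOREM. *Let $g$ be a continuously Fréchet differentiable map between Banach spaces, and let $F$ be a closed convex set with $-g(\bar x)\in F\subset K$. Then*

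$$\kappa_N=\kappa_L=\kappa_M.$$

*If $\kappa$ exceeds this common value, then the following holds for all sufficiently small $r>0$. Whenever $\|y\|\leqslant r$ and $\inf\{\operatorname{dist}(y-g(u),F):u\in B(\bar x,r)\}=0$, each $x\in B(\bar x,r)$ admits an $x'$ with*

$$x'\in S_F(y),\qquad\|x'-x\|\leqslant\kappa\rho_y(x). \tag{4}$$

PROOF. Lemma (3.1) applied to $g$, with $\delta$ halved, gives $\kappa_M\leqslant\kappa_N$. Applied to the linear maps $g'(u)$ at $0$, it gives $\kappa_M\leqslant\kappa_L$.

Suppose now that (M) holds with constants $\kappa_0$ and $\delta$, and let $\kappa>\kappa_0$. Decreasing $\delta$, we may assume that $\|g'\|\leqslant\beta$ on $B(\bar x,\delta)$. Choose $\epsilon\in(0,1/\kappa_0)$ with $\kappa_0/(1-\kappa_0\epsilon)<\kappa$. Let $r$ be so small that $10r\leqslant\delta$, that $10r\beta\leqslant\delta/3$, and that $g'$ varies by at most $\epsilon$ on $B(\bar x,10r)$.

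If $\|y\|\leqslant r$, $x\in B(\bar x,10r)$ and $\|g(x)+k-y\|\leqslant\delta/3$, then $\|k-\bar k\|\leqslant\delta$. Hence Lemma (3.2) applies with $h=g$, $a=\bar x$, $\sigma=\delta/3$ and the constant $\kappa_0$. It yields (4), because its bound is strictly smaller when $\rho_y(x)>0$, and because $S_F(y)$ is closed. In particular (N) holds with the constant $\kappa$ on a smaller neighborhood.

Similarly, let $u\in B(\bar x,\delta)$ and $k\in F\cap B(\bar k,\delta/3)$. Lemma (3.2) applies with $h=g'(u)$, $a=0$, $y=k$, $\epsilon=0$ and $\sigma=\delta/3$, and it gives (L). Thus $\kappa_N\leqslant\kappa_M$ and $\kappa_L\leqslant\kappa_M$. ∎

We call $g$ *$(K,F)$-stable* at $\bar x$ if the common value is finite, and we call that value the *modulus*. When $F=K$ we say that $g$ is *$K$-stable*.

The last assertion of the theorem is also an existence statement: local approximate solvability implies solvability, although no compactness is available. Robinson's condition gives $\|\lambda\|\leqslant\kappa\|g'(u)^*\lambda\|$ on $N_K(k)$ for $(u,k)$ near $(\bar x,\bar k)$, so that (M) holds with $\mu=\lambda$. The case $K=\{0\}$ gives a rank theorem in which neither kernels nor ranges need be complemented.

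(3.4) COROLLARY. *For a continuously Fréchet differentiable map $g$ between Banach spaces and any $\bar x\in X$, the following are equivalent, with the same infimum of constants.*

(i) *For some $\kappa$, $\operatorname{dist}(d,\ker g'(u))\leqslant\kappa\|g'(u)d\|$ for all $d$ and all $u$ near $\bar x$.*

(ii) *For some $\kappa$, $\operatorname{dist}(x,g^{-1}(g(u)))\leqslant\kappa\|g(x)-g(u)\|$ for all $x$ and $u$ near $\bar x$.*

PROOF. Apply the theorem to $g-g(\bar x)$ with $F=K=\{0\}$. ∎

**4. The geometry.** In this section $F=K$. Burke and Han obtain the existence of directions by assuming that $\operatorname{Ran}g'(x)+K$ is closed. Stability supplies the local closedness that is needed.

(4.1) LEMMA. *Let $g$ be $K$-stable at $\bar x$, and let $\kappa$ exceed the modulus. There is a $\delta>0$ such that, if $x\in B(\bar x,\delta)$ and*

$$b\in\operatorname{cl}(\operatorname{Ran}g'(x)+K)\cap B(\bar k,\delta),$$

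*then $b-g'(x)d\in K$ for some $d$ with $\|d\|\leqslant\kappa\operatorname{dist}(b,K)$.*

PROOF. Write $A=g'(x)$. As in the proof of Theorem (3.3), apply Lemma (3.2) with $h=A$, $a=0$ and $y=b$. We obtain $r,\delta_0>0$ such that the conclusion holds whenever $x\in B(\bar x,\delta_0)$, $b\in B(\bar k,\delta_0)$ and

$$\inf\{\operatorname{dist}(b-Ad,K):\|d\|\leqslant r\}=0. \tag{5}$$

Take $\delta$ with $2\delta\leqslant\delta_0$ and $4\kappa\delta\leqslant r$. Since (5) is preserved under limits in $b$, it suffices to verify it for $b\in(\operatorname{Ran}A+K)\cap B(\bar k,2\delta)$.

Put $b_t:=(1-t)\bar k+tb$ and $m(t):=\inf\{\|d\|:b_t-Ad\in K\}$. The function $m$ is convex on $[0,1]$ and satisfies $0\leqslant m(t)\leqslant tm(1)<\infty$, so it is continuous on $[0,1)$. If $m(t)<r$, then $b_t$ satisfies (5), whence $m(t)\leqslant2\kappa\delta\leqslant r/2$. By continuity, $m\leqslant r/2$ throughout $[0,1)$. Letting $t\uparrow1$ gives (5). ∎

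(4.2) THEOREM. *Let $Y$ be reflexive. Then $g$ is $K$-stable at $\bar x$ if and only if there is a constant $C$ such that, for all $(x,y)$ near $(\bar x,0)$,*

$$D_y(x)\neq\emptyset\qquad\text{and}\qquad\operatorname{dist}(0,D_y(x))\leqslant C\rho_y(x). \tag{6}$$

*One may take $C=2\kappa$ for any $\kappa$ exceeding the modulus.*

PROOF. Suppose that $g$ is $K$-stable. By reflexivity, $b:=y-g(x)$ has a nearest point $b'$ in the closed convex set $\operatorname{cl}(\operatorname{Ran}g'(x)+K)$. We have

$$\|b'-b\|=\rho_y^*(x)\leqslant\rho_y(x)\leqslant\|b-\bar k\|.$$

Thus $b'$ is near $\bar k$, and $\operatorname{dist}(b',K)\leqslant2\rho_y(x)$. The direction given by Lemma (4.1) for $b'$ belongs to $D_y(x)$ and proves (6).

Conversely, let $(u,k)\in W_\delta$ and $\|d\|\leqslant\delta$, with $\delta$ small. Put $y:=g(u)+k-g'(u)d$. The linearization at $u$ is solved by $-d$, so

$$D_y(u)=\{e:k-g'(u)(d+e)\in K\}.$$

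Since $\rho_y(u)=\operatorname{dist}(k-g'(u)d,K)$, inequality (6) is exactly (L). ∎

The classical rank theorem also straightens the image of a map. Its counterpart here says that the locally solvable right-hand sides form a convex set after a change of coordinates. We make no corresponding claim for the individual solution sets.

(4.3) THEOREM. *Let $g:\mathbf R^n\to\mathbf R^m$ be $K$-stable at $\bar x$, and put $Q:=g(\bar x)+\operatorname{Ran}g'(\bar x)+K$. There are a neighborhood $U$ of $\bar x$ and a bi-Lipschitz homeomorphism $\Theta$ of $\mathbf R^m$, with $\Theta(0)=0$, such that for $y$ near $0$*

$$S(\Theta(y))\cap U\neq\emptyset\quad\text{if and only if}\quad y\in Q.$$

*For $y\in Q$ near $0$, a point of $S(\Theta(y))$ can be chosen to depend Lipschitz continuously on $y$ and to equal $\bar x$ at $y=0$.*

PROOF. We use Euclidean norms. Let $\kappa$ exceed the modulus, and let $U=B(\bar x,r)$ be as in Theorem (3.3). Put $A=g'(\bar x)$ and $\Sigma(y):=\{d:\bar k+y-Ad\in K\}$.

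By Lemma (4.1), for small $\delta$ the set $Q_\delta:=Q\cap B(0,\delta)$ is compact, and $\operatorname{dist}(0,\Sigma(y))\leqslant\kappa\|y\|$ on it. We first construct a Lipschitz selection by the truncation method of [6, Chapter 9]. Set

$$\Sigma_0(y):=\Sigma(y)\cap B(0,2\kappa\|y\|).$$

Let $y,y'\in Q_\delta$ and $d\in\Sigma_0(y)$, and choose $e\in\Sigma(y')$ with $\|e\|\leqslant a:=\kappa\|y'\|$. Condition (L), applied to $d-e$ with the slack $\bar k+y'-Ae$, gives a $d'\in\Sigma(y')$ with $\|d'-d\|\leqslant\kappa\|y-y'\|$. Then $\|d'\|-2a\leqslant3\kappa\|y-y'\|$. If $\|d'\|>2a$, move $d'$ toward $e$ by the fraction $(\|d'\|-2a)/(\|d'\|-a)$. The resulting point is in $\Sigma_0(y')$, and the distance moved is at most $3(\|d'\|-2a)$.

Hence $\Sigma_0$ is $10\kappa$-Lipschitz in the Hausdorff metric. The Steiner point is an $n$-Lipschitz selection on the nonempty compact convex subsets of $\mathbf R^n$ [6]. It provides a selection $\psi(y)\in\Sigma_0(y)$ with Lipschitz constant $\ell:=10n\kappa$.

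Let $E(x):=g(x)-g(\bar x)-A(x-\bar x)$, and choose $\epsilon>0$ with $\epsilon(2\ell+\kappa)\leqslant\frac12$. Decrease $\delta$ until $B(\bar x,3\kappa\delta)\subset U$ and $E$ is $\epsilon$-Lipschitz on that ball. Define

$$\Theta(y):=y+E(\bar x+\psi(y)),\qquad y\in Q_\delta.$$

Then $\bar x+\psi(y)\in S(\Theta(y))$. By Kirszbraun's theorem, $\Theta-\mathrm{id}$ extends to a contraction of $\mathbf R^m$. Thus $\Theta$ extends to a bi-Lipschitz homeomorphism.

It remains to show that every small $z$ with $S(z)\cap U\neq\emptyset$ belongs to $\Theta(Q_\delta)$. Start with $y_0=0$. Given $y_j\in Q_\delta$, put $x_j:=\bar x+\psi(y_j)$ and $s_j:=\|\Theta(y_j)-z\|$. By (4) there is an $x_j'\in S(z)$ with $\|x_j'-x_j\|\leqslant\kappa s_j$. Then $y_{j+1}:=z-E(x_j')$ lies in $Q$, and

$$\|y_{j+1}-y_j\|\leqslant(1+\epsilon\kappa)s_j\leqslant2s_j,$$

$$s_{j+1}=\|E(x_{j+1})-E(x_j')\|\leqslant\epsilon(2\ell+\kappa)s_j\leqslant s_j/2.$$

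Inductively $\|y_j\|\leqslant4\|z\|$, so the construction is valid when $\|z\|\leqslant\min\{r,\delta/4\}$. The $y_j$ converge to a point of $Q_\delta$ whose image is $z$. ∎

**5. Regularity.** In this section $X=\mathbf R^n$ and $Y=\mathbf R^m$. Stability does not depend on the norms, and we take them to be Euclidean.

First let $K=\mathbf R^{m_1}_+\times\{0\}$. Let $I$ index a basis among the equality gradients at $\bar x$. The *relaxed constant positive linear dependence* condition (RCPLD) of [4] consists of two requirements:

(i) The equality gradients have constant rank near $\bar x$.

(ii) Let $J$ be a set of inequalities active at $\bar x$. If $g'(\bar x)^*\lambda=0$ for some nonzero $\lambda$ supported on $I\cup J$ with $\lambda_J\geqslant0$, then the gradients indexed by $I\cup J$ are linearly dependent at all points near $\bar x$.

This condition is known to imply an error bound [4]. For uniform bounds it is also necessary.

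(5.1) THEOREM. *For $K=\mathbf R^{m_1}_+\times\{0\}$, the map $g$ is $K$-stable at $\bar x$ if and only if RCPLD holds there.*

PROOF. We use (M), changing the signs of all multipliers so that those of the inequalities are nonnegative. If $k$ is near $\bar k$, the inequalities active at $k$ are among those active at $\bar x$.

Assume RCPLD. By (i) and Carathéodory's reduction, any $g'(u)^*\lambda$ in (M) equals $g'(u)^*\mu$ with $\mu$ supported on a set $I\cup J$, where $J$ is active at $k$, $\mu_J\geqslant0$, and the corresponding gradients are independent at $u$. By (ii), no nonzero vector with this support and these signs is annihilated by $g'(\bar x)^*$. There are finitely many sets $J$, so compactness and continuity give $\|\mu\|\leqslant\kappa\|g'(u)^*\mu\|$ for all $u$ near $\bar x$.

Assume (M), and take $k$ near $\bar k$ with no active inequality. The nonzero singular values of the equality Jacobian are then at least $1/\kappa$ near $\bar x$. Their continuity gives (i).

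Suppose that (ii) fails for $J$ and $\lambda$, the gradients being independent at points $u_\nu\to\bar x$. Necessarily $\lambda_J\neq0$. Choose $k$ near $\bar k$ with active set exactly $J$. Since $g'(u_\nu)^*\lambda\to0$, condition (M) gives multipliers $\mu^\nu\to0$ with $g'(u_\nu)^*(\lambda-\mu^\nu)=0$. By (i), the equality gradients at $u_\nu$ are spanned by those indexed by $I$. Independence now forces $\mu^\nu_J=\lambda_J$, a contradiction. ∎

For curved cones the choice $F=K$ is restrictive, even when $g$ is linear.

EXAMPLE. Let $K$ be the cone of positive semidefinite $2\times2$ matrices, let $g(x)=-\operatorname{diag}(x,0)$, and let $\bar x=0$. For

$$y=\begin{pmatrix}0&t^2\\t^2&t^3\end{pmatrix},\qquad t>0,$$

we have $S(y)=[t,\infty)$ and $\rho_y(0)=O(t^2)$. Thus $g$ is not $K$-stable, although the system with $y=0$ has an error bound.

Such systems are covered by taking $F$ to be a face. For the natural face there is a complete criterion.

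(5.2) THEOREM. *Let $K\subset\mathbf R^m$ be any closed convex cone, and put $A:=g'(\bar x)$. Let $F$ be the smallest face of $K$ containing $(\bar k+\operatorname{Ran}A)\cap K$. Let $V:=\operatorname{span}F$, and let $P$ be the orthogonal projector onto $V^\perp$. Then $g$ is $(K,F)$-stable at $\bar x$ if and only if*

(a) *$Pg'(x)$ has constant rank near $\bar x$,*

(b) *$\operatorname{Ran}A\cap\operatorname{cl}(K+V)\subset V$, and*

(c) *for some $C$, $\operatorname{dist}(v,F)\leqslant C\operatorname{dist}(v,K)$ for all $v\in V$ near $\bar k$.*

*Condition* (b) *holds whenever the single system $g(\bar x)+Ad\leqslant_K0$ has a linear error bound near $d=0$.*

PROOF. By the minimality of $F$, there is a $d_0$ with $k_0:=\bar k-Ad_0\in\operatorname{ri}F$. We may take $d_0$ as small as we please. Choose $\tau>0$ with $V\cap B(k_0,2\tau)\subset F$. Note that the tangent cone to $K$ at $k_0$ is $\operatorname{cl}(K+V)$.

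We begin with the last assertion. If $-Ad\in\operatorname{cl}(K+V)$, then $\operatorname{dist}(k_0-tAd,K)=o(t)$. By the error bound, $d_0+td$ is within $o(t)$ of the linearized solution set. The map $PA$ vanishes on that set, which contains $d_0$. Hence $PAd=0$, and (b) holds.

Suppose that $g$ is $(K,F)$-stable. Then (L) gives (b), by what has just been shown. Since $N_K(k_0)\subset N_F(k_0)=V^\perp$, condition (M) at $k_0$ bounds the nonzero singular values of $Pg'(u)$ away from zero. This gives (a).

To prove (c), let $v\in V$ be near $\bar k$, with $v\ne\bar k$, and put $t:=\|v-\bar k\|/\tau$. The point

$$k:=v-tAd_0=(1-t)\bar k+t\big(k_0+(v-\bar k)/t\big)$$

lies in $F$ and is near $\bar k$. Apply (L) at $(\bar x,k)$ to $d=-td_0$. As $k-Ad=v$, we get $\operatorname{dist}(v,F)\leqslant\kappa\|A\|\operatorname{dist}(v,K)$.

Conversely, assume (a)–(c). We verify (L). Let $(u,k)\in W_\delta$ and $\|d\|\leqslant\delta$. Write $A_u=g'(u)$ and $q:=\operatorname{dist}(k-A_ud,K)$. Below, $C$ denotes constants independent of $u$, $k$ and $d$.

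By (b), $\operatorname{Ran}PA$ meets the closed cone $\operatorname{cl}PK$ only at $0$. By (a), the range and the pseudoinverse of $PA_u$ vary continuously. The unit vectors of $\operatorname{Ran}PA_u$ therefore keep a fixed distance from $PK$. Since $Pk=0$, it follows that

$$\|PA_ud\|\leqslant C\operatorname{dist}(-PA_ud,PK)\leqslant Cq.$$

Let $d_1$ be the orthogonal projection of $d$ onto $\ker PA_u$. Then $\|d_1-d\|\leqslant Cq$. The point $k-A_ud_1$ lies in $V$ and is near $\bar k$, so (c) gives

$$s:=\operatorname{dist}(k-A_ud_1,F)\leqslant Cq.$$

Let $d_0(u)$ be the projection of $d_0$ onto $\ker PA_u$. It tends to $d_0$ as $u\to\bar x$. For small $\delta$, the point $k-A_ud_0(u)$ lies in $V$, and the ball in $V$ of radius $\tau$ about it lies in $F$. Put $t:=s/(\tau+s)$ and $e:=(1-t)d_1+td_0(u)$. Convexity gives $k-A_ue\in F$, and $\|e-d_1\|\leqslant Cs$. Thus $\|e-d\|\leqslant Cq$. ∎

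When $K$ is pointed with nonempty interior and $g(\bar x)=0$, the two cases treated in [9, Theorem (5.2)] correspond to the extreme faces $F=K$ and $F=\{0\}$. For $K=\mathbf R^{m_1}_+\times\{0\}$, conditions (b) and (c) follow from Hoffman's lemma, and (a) is the constant rank of the subspace component of [5, 15]. That condition too is therefore equivalent to a uniform error bound.

A cone is *amenable* [17] if every face satisfies the inequality in (c) on its span. Polyhedral, second-order and semidefinite cones are amenable, as are their products.

(5.3) COROLLARY. *Let $K$ be amenable, and suppose that condition* (a) *of Theorem* (5.2) *holds. If either*

(i) *the linearization at $\bar x$ has a linear error bound near $d=0$, or*

(ii) *$g(\bar x)=0$ and $g'(\bar x)^*K^*$ is closed,*

*then $\operatorname{dist}(x,S(0))\leqslant\kappa\rho_0(x)$ for some $\kappa$ and all $x$ near $\bar x$.*

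PROOF. It remains only to derive (b) from (ii); compare Pataki [23]. The dual of the cone $\{d:Ad\in K\}$ is $\operatorname{cl}A^*K^*=A^*K^*$. If $\lambda\in V^\perp$, then $A^*\lambda$ vanishes on the first cone, so $A^*\lambda=A^*\mu$ for some $\mu\in K^*$.

As $k_0\in\operatorname{Ran}A$, we have $\langle\mu,k_0\rangle=\langle\lambda,k_0\rangle=0$. Since $k_0\in\operatorname{ri}F$, this forces $\mu\in V^\perp$. If now $Ad\in\operatorname{cl}(K+V)$, then $\langle\lambda,Ad\rangle=\langle\mu,Ad\rangle\geqslant0$. This holds for all $\lambda\in V^\perp$, so $Ad\in V$. ∎

Conditions (a) and (ii) constitute the minimal face constant rank condition of [2], and they follow from the condition of [3]. In those papers they are imposed after a smooth local reduction of the constraint to the vertex of a cone. For semidefinite and second-order cone constraints the reduced cone is again amenable, and the reduced residual is at most a constant multiple of the original one. Both conditions thus imply an error bound for the original constraint.

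Amenability cannot be omitted.

EXAMPLE. Lourenço, Roshchina and Saunderson [18] construct a cone $K$ that is not amenable, although $K^*+F^\perp$ is closed for every face $F$. Choose a face at which amenability fails, and let $g(x)=-x$ on $X=\operatorname{span}F$. Conditions (a) and (ii) hold at $0$. By homogeneity, there is no linear error bound in any neighborhood of $0$.

**6. Convergence.** The local convergence theorems of [8, 16, 24] impose conditions under which (2) is solvable. The next theorem does not, and its second case does not require (1) to be solvable either. That case extends to cones the theory for equations of constant rank due to Ben-Israel [7] and Deuflhard and Heindl [11].

(6.1) THEOREM. *Let $g$ be $K$-stable at $\bar x$, and let $g'$ be Lipschitz near $\bar x$. There are a ball $U$ about $\bar x$ and constants $\delta,C>0$ with the following property. Let $\|y\|\leqslant\delta$ and $x_0\in B(\bar x,\delta)$, and suppose that either*

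(a) *$Y$ is reflexive and $S(y)\cap U\neq\emptyset$, or*

(b) *$Y$ is a Hilbert space.*

*Then the algorithm of §2 is well defined and takes unit steps. It stops at, or converges to, a point $x_\infty$ which minimizes $\rho_y$ over $U$ and satisfies*

$$\|x_\infty-x_0\|\leqslant C\rho_y(x_0). \tag{7}$$

*In case* (a), *$\|x_{i+1}-x_\infty\|\leqslant C\|x_i-x_\infty\|^2$. In case* (b), *there are numbers $e_i\geqslant0$ with*

$$\|x_i-x_\infty\|\leqslant Ce_i,\qquad e_{i+1}\leqslant\min\big\{\tfrac12,\ C(\rho_y(x_\infty)+e_i)\big\}\,e_i.$$

PROOF. Let $\kappa$ exceed the modulus. Fix a ball about $\bar x$ on which $g'$ is $L$-Lipschitz and $\|g'\|\leqslant\beta$. Choose $U=B(\bar x,r)$ so small that (4) is available, and that Lemma (4.1) and Theorem (4.2) apply for all $x\in U$ and $\|y\|\leqslant r$. We also require $B(x,4\kappa\rho_y(x))$ to lie in the first ball for all such $x$ and $y$. Since $\rho_y(x_0)\leqslant(1+\beta)\delta$, the initial residual can be made arbitrarily small after $r$ has been fixed.

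Consider an iterate $x\in U$ with direction $d$. Write $A=g'(x)$, $\rho=\rho_y(x)$ and $\rho^*=\rho_y^*(x)$.

(a) By (4) there is a solution $x'$ with $\|x'-x\|\leqslant\kappa\rho$. Testing the linearization at $x'-x$ gives $\rho^*\leqslant L\kappa^2\rho^2/2$. By Theorem (4.2), $\|d\|\leqslant4\kappa\rho$. Hence

$$\rho_y(x+d)\leqslant\rho^*+\tfrac12L\|d\|^2\leqslant9L\kappa^2\rho^2.$$

For small $\delta$ the right side is at most $(1-c)\rho/2$. The unit step is then accepted, the residual is at least halved, and the algorithm can stop only at a solution.

The steps from $x_i$ onward have total length at most $8\kappa\rho_y(x_i)$. By induction the iterates remain in $U$, and they converge to a solution $x_\infty$ satisfying (7). The quadratic rate follows from $\rho_y(x_i)\leqslant\beta\|x_i-x_\infty\|$.

(b) Let $\Pi_K$ and $\Pi_H$ be the metric projections onto $K$ and onto $H:=\operatorname{cl}(\operatorname{Ran}A+K)$. With $b:=y-g(x)$, put

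$$w:=b-\Pi_Kb,\qquad w^*:=b-\Pi_Hb,\qquad e:=\|w-w^*\|.$$

Then $\|w\|=\rho$, $\|w^*\|=\rho^*$ and $A^*w^*=0$. Since $\Pi_Kb\in H$, we have $\langle w^*,w-w^*\rangle\geqslant0$. Consequently

$$e^2\leqslant\rho^2-(\rho^*)^2,\qquad e^2\leqslant\langle w,\Pi_Hb-\Pi_Kb\rangle. \tag{8}$$

In particular, the algorithm stops exactly when $e=0$. Lemma (4.1), applied to $\Pi_Hb$, gives $\operatorname{dist}(0,D_y(x))\leqslant\kappa e$. Thus $\|d\|\leqslant2\kappa e$.

By uniqueness of nearest points, $\Pi_Hb=Ad+\Pi_K(b-Ad)$. Since $w\in N_K(\Pi_Kb)$, the second inequality in (8) gives $e^2\leqslant\langle w,Ad\rangle$. Therefore

$$e\leqslant2\kappa\|A^*w\|. \tag{9}$$

Suppose that $e>0$. We have $\rho_y(x+d)\leqslant\rho^*+2L\kappa^2e^2$, while (8) gives $\rho-\rho^*\geqslant e^2/(2\rho)$. The unit step is therefore accepted as soon as $4L\kappa^2\rho\leqslant1-c$.

Mark the quantities at $x+d$ with a subscript $+$. The map $\mathrm{id}-\Pi_K$ is nonexpansive and sends $b-Ad$ to $w^*$. Hence $\|w_+-w^*\|\leqslant L\|d\|^2/2$, and

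$$\|A_+^*w_+\|\leqslant\|(A_+-A)^*w^*\|+\beta\|w_+-w^*\|\leqslant L\rho^*\|d\|+\tfrac12\beta L\|d\|^2.$$

Applying (9) at $x+d$, we obtain

$$e_+\leqslant4L\kappa^2(\rho^*+\beta\kappa e)\,e. \tag{10}$$

Both $\rho^*$ and $e$ are at most $\rho\leqslant\rho_y(x_0)$, so $e_+\leqslant e/2$ for small $\delta$. By induction the iterates remain in $U$ and converge, with $\|x_i-x_\infty\|\leqslant4\kappa e_i$. This proves (7). The stated rate follows from (10), because

$$\rho_y^*(x_i)\leqslant\rho_y(x_i)\leqslant\rho_y(x_\infty)+4\beta\kappa e_i.$$

It remains to prove minimality. Write $w(x)$ for the residual vector at $x$, and let $w_\infty:=w(x_\infty)$. Since $\|A^*w\|\leqslant\beta e$ at every iterate, $g'(x_\infty)^*w_\infty=0$.

Suppose that $x'\in U$ and $\rho_y(x')\leqslant\|w_\infty\|$. Put

$$y':=y-w(x'),\qquad y_\infty:=y-w_\infty,\qquad s:=\|y'-y_\infty\|.$$

Then $x'\in S(y')$ and $x_\infty\in S(y_\infty)$, and $\|y'\|\leqslant r$ for small $\delta$. By (4) there is an $x''\in S(y')$ with $\|x''-x_\infty\|\leqslant\kappa s$. As $w_\infty$ is normal to $K$ at $y_\infty-g(x_\infty)$,

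$$\langle w_\infty,y'-y_\infty\rangle\leqslant\langle w_\infty,g(x'')-g(x_\infty)\rangle\leqslant\tfrac12L\kappa^2\|w_\infty\|s^2.$$

It follows that

$$\rho_y(x')^2=\|w_\infty-(y'-y_\infty)\|^2\geqslant\|w_\infty\|^2+\big(1-L\kappa^2\|w_\infty\|\big)s^2.$$

The coefficient of $s^2$ is positive, so $s=0$. Thus $x_\infty$ minimizes $\rho_y$ over $U$, and all minimizers have the same residual vector. ∎

The hypothesis of $K$-stability cannot be weakened. Indeed, if the conclusion holds for all small, locally solvable right-hand sides, then (7) is condition (N).

EXAMPLE. Let $K=\mathbf R^2_+$ and $g(x)=(x,-x-x^2)$, with the Euclidean norm. By Theorem (5.1), $g$ is $K$-stable at $0$. For $y=0$ and small $x\neq0$, the linearization requires

$$-x+\frac{x^2}{1+2x}\leqslant d\leqslant-x,$$

and so has no solution. The algorithm nevertheless converges quadratically. For $y=(0,-t)$ with $t>0$ small, the system itself has no solution near $0$. The algorithm then converges to a point of least violation, with asymptotic ratio $O(t)$.

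Finally, suppose that $g$ is $(K,F)$-stable for a face $F$, as in Theorem (5.2). Since $N_K(k)\subset N_F(k)$, condition (M) shows that $g$ is $F$-stable. If $g'$ is Lipschitz, $Y$ is reflexive and the face is known, Theorem (6.1) applies to the algorithm run with $F$ in place of $K$. For $y=0$ it then converges locally and quadratically to a solution of the original system, whether or not the Gauss-Newton directions for $K$ exist.
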